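# How Much Is Left to Mine? The $p\log p$ Horizon of a Randomly Sampled Factor Zoo

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor proxies help to estimate a latent factor model when they approximate the factors well, and the approximation is expected to improve as the "factor zoo" grows. We ask whether the proxies in hand can predict how well a larger zoo would do. Suppose that $p$ proxies are drawn at random from $n$ and observed on $T$ independent dates, with $p=O(T)$. The proxies are standardized and sub-Gaussian, and the outcomes have eight moments. The covariance matrix of the proxies is unknown and arbitrary, apart from a lower bound on its smallest eigenvalue. When $n=o(p\log p)$, a polynomial-time procedure consistently estimates the variance explained by all $n$ proxies outside an exceptional set of size $p^\alpha$, for any fixed $\alpha>0$. No exception is needed if every regression coefficient is polynomially small, which is automatic for polynomially many factors of comparable strength. The range is sharp. Once $n$ is of order $p\log p$, no estimator is uniformly consistent, even with Gaussian data, small coefficients and infinitely many dates.

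## 1. Introduction

A factor model attributes the comovement of $N$ outcomes to $K$ latent variables:
$$y_t=Af_t+\epsilon_t,\qquad t=1,\dots,T.\tag{1}$$
Wan et al. (2024), building on Fan et al. (2021), estimate this model with the help of many observed proxies that are uncorrelated with $\epsilon_t$. They decompose $f_t$ into a linear function of the proxies and an approximation error $u_t$. In several regimes their rates improve on principal components, provided that $u_t$ is small enough. Their reason for admitting a growing zoo is that more proxies should reduce $u_t$.

This raises a question about the zoo itself. How much of $u_t$ would disappear if more proxies were collected, and can one know before collecting them?

Let $x_t\in\mathbb R^n$ contain all $n$ potential proxies, with $\mathbb E(x_t\epsilon_t')=0$ and $\Sigma=\mathbb E(x_tx_t')$. For $S\subset[n]=\{1,\dots,n\}$, let $u_t^S$ be the residual from the population regression of $f_t$ on the proxies in $S$. Define the *approximation power* of $S$ by
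$$Q(S)=\mathbb E\|Af_t\|^2-\mathbb E\|Au_t^S\|^2=\mathbb E\|y_t\|^2-\min_{B}\mathbb E\|y_t-B'x_{t,S}\|^2.\tag{2}$$
An increase in $Q$ is exactly a decrease in the approximation error of the common component. We observe a random subset of $p$ proxies and wish to estimate $Q([n])$.

The observed proxies may explain almost nothing while the full zoo explains almost everything. For example, let each of $n/a$ independent factors be tracked by $a$ noisy proxies, with $1\ll a\ll n/p$. The full zoo nearly spans the factors, but most factors have no observed proxy. This is a version of the unseen species problem, with factors as species. A general zoo has no species to count, because a factor can be a difference of correlated proxies, none of which has been observed.

We show that the horizon $p\log p$ of the species problem nevertheless governs least squares, under the conditions of Section 3.1 and up to a small exceptional set of proxies.

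### 1.1. Related literature

Bai and Ng (2006) and Fan et al. (2021) test whether given proxies explain the latent factors. Feng et al. (2020) evaluate a new proxy after it has been observed. Kozak et al. (2020) find that explanatory power is spread over many proxies, which motivates Condition 1 below. All of these works concern proxies that are already available.

When every covariate is observed, explained variance can be estimated from fewer observations than covariates (Dicker, 2014; Verzelen and Gassiat, 2018). The closest result is that of Kong and Valiant (2018), who handle an unknown covariance matrix by estimating a polynomial approximation to its inverse. We use this idea. Their theorem for unknown covariance assumes linear transforms of independent coordinates and independent regression noise, and its error bound grows with $\|\Sigma\|$. For well-conditioned $\Sigma$ it needs fewer observations than ours. Here $\|\Sigma\|$ may be of order $n$, and most covariates are never observed.

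The prediction of unseen species goes back to Good and Toulmin (1956). Its logarithmic range and the related $n/\log n$ sample complexities are due to Valiant and Valiant (2011), Orlitsky et al. (2016) and Wu and Yang (2018, 2019). From this literature we take Chebyshev approximation of logarithmic degree, and lower bounds by moment matching (see also Raskhodnikova et al., 2009). Its estimators are functions of species counts and do not apply to a general $\Sigma$.

Ameli et al. (2025) extrapolate the spectrum of a matrix from a random submatrix by free probability. The spectrum does not determine $Q$, and one eigenvector can carry all of it. Hayashi and Yoshida (2016) estimate the minimum of a quadratic function from a random submatrix. Their error, $\varepsilon n^2$ for bounded entries and minimizers, does not resolve eigenvalues of constant order.

Our construction also draws on ridge Nyström approximation (Alaoui and Mahoney, 2015), spectral bounds for saddle-point matrices (Rusten and Winther, 1992), and randomly sparsified iterations whose linear functionals are more accurate than the iterates themselves (Lim and Weare, 2017).

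### 1.2. Contributions

On the methodological side, we remove two obstacles to polynomial approximation. The first is collinearity. A pilot sample lets us express $Q$ through a saddle-point matrix that a polynomial of logarithmic degree can invert, and whose entries for the observed proxies can be estimated. The second is that a few influential proxies can make the variance explode, while deleting them can make others influential. We delete proxies inside the iteration at geometrically increasing thresholds, and prove that this cascade dies out.

On the theoretical side, Theorem 1 gives a finite-sample bound that is uniform in $N$, $K$ and $\|\Sigma\|$. Theorem 2 shows that its range cannot be extended when $p=O(T)$. To our knowledge, these are the first results that determine how far least squares can be extrapolated to unobserved covariates with general correlations.

Section 2 defines the estimator, Section 3 states the assumptions and main results, and Section 4 discusses what remains open. The proofs are in the appendices.

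We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle U,V\rangle=\operatorname{tr}(U'V)$. Row $j$ of a matrix $Y$ is $Y_j$, and column $j$ is $Y_{\cdot j}$. A scalar added to a matrix stands for that multiple of the identity. We set $\|\xi\|_{\psi_2}=\sup_{a\ge1}a^{-1/2}(\mathbb E|\xi|^a)^{1/a}$. Positive constants $c,C$ depend only on the fixed parameters $\alpha,\gamma,\mu,\kappa$ of Section 3.

## 2. Methodology

The observed proxies are a random set $Z$ of size $p$ and a fixed, possibly empty, set $Z^*$ of hand-picked proxies. Put $m=\min(p,T)$. We assume that $m$ is large and $n\le m\log m$; otherwise the estimator is zero. For a small constant $c_0=c_0(\alpha,\kappa)\le1$, set
$$R=\lfloor c_0\log m\rfloor,\quad k=\lfloor R/28\rfloor,\quad q_0=\frac m{4n},\quad q=\frac{q_0}{R+1},\quad L=\frac{72\log m}{q_0}.$$

Reserve $T_0=\lfloor m/2\rfloor$ pilot dates, and disjoint batches $\mathcal D_0,\dots,\mathcal D_R$ of $T_1=\lfloor m/(2R+2)\rfloor$ further dates each. We also need independent sets $P,Z_0,\dots,Z_R\subset[n]$. Each index belongs independently to $P$ with probability $q_0$, and to each $Z_r$ with probability $q$.

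To obtain these sets, draw them on a copy of $[n]$ and map their union into $Z$ by a uniformly random injection. Since $Z$ is uniform, the images have the required law. The union has more than $p$ elements with probability at most $e^{-m/6}$. In that event we return zero, while the analysis uses an injection into $[n]$.

Let $X$ be the $T_0\times n$ matrix whose rows are $x_t'/\sqrt{T_0}$ for the pilot dates. Let $\Pi$ and $\Lambda$ be diagonal matrices, both equal to $1/q_0$ on $P$, and equal to $0$ and $1$ respectively off $P$. Define
$$G=X\Pi X'+L,\qquad z_t=G^{-1}X\Pi x_t,\qquad e_t=x_t-X'z_t,$$
$$w_t=\begin{pmatrix}L^{-1/2}\Lambda^{1/2}e_t\\ z_t\end{pmatrix},\qquad D=G^{-1/2}\begin{pmatrix}-X\Lambda^{1/2}&\sqrt L\,I\end{pmatrix}.$$
The variables $z_t$ absorb the strong common directions of the zoo. The kernel of $D$ consists of the vectors
$$u(\beta)=\begin{pmatrix}\sqrt L\,\Lambda^{-1/2}\beta\\ X\beta\end{pmatrix},\quad\beta\in\mathbb R^n,\qquad\text{and}\qquad w_t'u(\beta)=x_t'\beta.\tag{3}$$
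Regression on $x_t$ is therefore a constrained regression on $w_t$.

Append $T_0$ coordinates for the Lagrange multipliers. With expectations taken over a fresh date given the pilot, put
$$\chi_t=\frac14\begin{pmatrix}w_t\\0\end{pmatrix},\quad \Psi=\mathbb E(\chi_t\chi_t'),\quad g=\mathbb E(\chi_ty_t'),\quad M=\Psi+\frac1{16}\begin{pmatrix}0&D'\\D&0\end{pmatrix}.$$
Let $M_S$ and $g_S$ be obtained by deleting the coordinates in $[n]\setminus S$, and let $\theta=\mu/(1280L)$.

**Proposition 1** (Saddle-point representation). *Under Assumptions 1–3, the following hold with probability at least $1-C/m$ over the pilot.*

*(i) $\|M\|$, $\|\Psi\|$ and $\|g\|_F$ are at most $1$, and $\operatorname{tr}\Psi\le T_1$. For $i,j\in[n]\setminus P$, each of $\|M_{\cdot j}\|^2$, $|M_{ij}|$ and $\Psi_{jj}$ is at most $q$.*

*(ii) Whenever $P\subset S\subset[n]$, the spectrum of $M_S$ lies in $[-1,-1/240]\cup[\theta,1]$, and $Q(S)=\langle g_S,M_S^{-1}g_S\rangle$.*

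We next estimate the moments $\langle g_S,M_S^bg_S\rangle$, $0\le b<2k$, for one common set $S$. The state of the iteration is a matrix $V=(V^{(0)},\dots,V^{(2k-1)})$ whose blocks have the shape of $g$. Its shift is $V^\to=(0,V^{(0)},\dots,V^{(2k-2)})$. Let $\hat g_r$ and $\hat M_r$ be $g$ and $M$ with expectations replaced by averages over $\mathcal D_r$. Put
$$\rho=1/64,\qquad \tau_r=16^r32^{-R},\qquad V_0=0,\qquad \mathcal A_{-1}=[n]\setminus(P\cup Z^*).$$
For $r=0,\dots,R$, let
$$\mathcal A_r=\{j\in\mathcal A_{r-1}:\|(V_r)_j\|\le\tau_r\},\qquad V_{r+1}=\rho(\hat g_r,0,\dots,0)+\rho\hat M_r\Xi_rV_r^\to.\tag{4}$$
Here $\Xi_r$ is diagonal, with entry $q^{-1}\mathbf 1\{j\in\mathcal A_r\cap Z_r\}$ for $j\in\mathcal A_{-1}$ and entry $1$ on all other coordinates. The deleted set is $J=\mathcal A_{-1}\setminus\mathcal A_R$, and the moment estimates are $\hat a_b=\langle\hat g_R,\Xi_RV_R^{(b)}\rangle$.

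Recursion (4) defines a row for every proxy, but the rows of unobserved proxies are never needed, because $\Xi_r$ vanishes there. The other rows can be computed. Indeed, $G$ and $z_t$ use only the proxies in $P$, and $e_{t,j}$ and $D_{\cdot j}$ use only these and proxy $j$.

**Proposition 2** (Trimmed moments). *Suppose that Assumptions 1–3 hold, $c_0$ is small enough and $m$ is large. Condition on a pilot satisfying Proposition 1(i), and let $S=[n]\setminus J$. Then $\mathbb E|J|\le2^{10R}$, and*
$$\mathbb E\big(\hat a_b-\rho^{b+1}\langle g_S,M_S^bg_S\rangle\big)^2\le Cq^{-1}4^{-R},\qquad0\le b<2k.$$

Finally, let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, let $\eta=\theta/480$, and define
$$\varphi(x)=\frac{\mathsf T_k\big(1+\eta-x(x+1/480)\big)}{\mathsf T_k(1+\eta)},\qquad \pi(x)=\frac{1-\varphi(x)}x=\sum_{b<2k}\pi_bx^b.$$
The estimator has three steps, and its running time is polynomial in the size of the observed data.

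1. Split the dates and proxies, and form $\chi_t$ and $D$ on the observed coordinates.
2. Run (4) and compute $\hat a_0,\dots,\hat a_{2k-1}$.
3. Return $\hat Q$, the projection of $\sum_b\pi_b\rho^{-b-1}\hat a_b$ onto $[0,1]$.

## 3. Asymptotic Properties

### 3.1. Assumptions

**Assumption 1** (Tails). *The pairs $(x_t,y_t)$ are independent, identically distributed and centered. For a constant $\kappa$, $\|v'x_t\|_{\psi_2}\le\kappa(v'\Sigma v)^{1/2}$ for all $v$. Moreover, $\mathbb E\|y_t\|^2\le1$ and $\mathbb E\|y_t\|^8\le\kappa^8$.*

The bound on $\mathbb E\|y_t\|^2$ fixes the scale, so that $0\le Q\le1$. The condition on $x_t$ holds for every Gaussian zoo, and is stronger than the one in Wan et al. (2024). The regression of $f_t$ on $x_t$ need not be linear.

**Assumption 2** (Collinearity). *$\Sigma_{jj}\le1$ for all $j$, and $\Sigma\succeq\mu I$ for a known constant $\mu>0$.*

Wan et al. (2024) also bound the smallest eigenvalue from below. Nothing is assumed about the eigenvectors or the number of large eigenvalues.

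**Assumption 3** (Sampling). *$Z$ is a uniformly random $p$-element subset of $[n]$, independent of the data, and $n$ is known. We observe $y_t$ and $x_{t,Z\cup Z^*}$ for $t\le T$.*

This holds if proxies are discovered in random order, in which case $n$ is the future size of the zoo. Proxies chosen for their prominence, such as the Fama–French factors, belong in $Z^*$.

### 3.2. Rates of convergence

Write $s=m\log m/n$, where $m=\min(p,T)$.

**Theorem 1** (Upper bound). *Fix $\alpha\in(0,1)$. Under Assumptions 1–3, with probability at least $1-Cm^{-c}$, there is a set $J\subset[n]\setminus Z^*$ with $|J|\le m^\alpha$ such that*
$$\big|\hat Q-Q([n]\setminus J)\big|\le Ce^{-c\sqrt s}.$$

**Remark 1.** Since $Q$ is monotone, $\hat Q-Ce^{-c\sqrt s}$ is a lower confidence bound for $Q([n])$ under these assumptions alone. Some exceptional set is unavoidable. If one proxy is useful and the rest are noise, the sample misses it with probability $1-p/n$.

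The exceptional set is harmless when no sampled-type proxy dominates the regression. Let $\Theta=\Sigma^{-1}\mathbb E(x_ty_t')$ be the coefficient matrix of the full zoo.

**Condition 1** (Dense coefficients). *For a constant $\gamma\in(0,1)$, $\max_{j\notin Z^*}\|\Theta_j\|^2\le m^{-\gamma}$.*

**Corollary 1.** *Under Assumptions 1–3 and Condition 1, the estimator with $\alpha=\gamma/4$ satisfies $|\hat Q-Q([n])|\le Ce^{-c\sqrt s}$ with probability at least $1-Cm^{-c}$.*

**Remark 2.** We have $\|\Theta_j\|^2\le\mu^{-1}\|\Theta'\Sigma\Theta\|\le\mu^{-1}\|\operatorname{cov}(Af_t)\|$. If $\operatorname{cov}(Af_t)$ has $K$ nonzero eigenvalues of the same order, as in Wan et al. (2024), this is $O(1/K)$. Condition 1 then holds whenever $K/m^\gamma\to\infty$.

**Theorem 2** (Lower bound). *Fix $\gamma\in(0,1)$, and let Assumption 3 hold with $Z^*=\emptyset$. Let $\mathcal G$ be the class of Gaussian models that satisfy Assumptions 1 and 2 with $\kappa=2$ and $\mu=1/2$, and have $\max_j\|\Theta_j\|^2\le p^{-\gamma}$. Let $p\to\infty$, with $T$ arbitrary and possibly infinite. Then*
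$$\liminf\ \inf_{\tilde Q}\ \sup_{\mathcal G}\ \mathbb P\big(|\tilde Q-Q([n])|>\varepsilon\big)\ge\tfrac12$$
*in each of the following cases:*

*(i) $p\log p/n\le\bar s$ for a constant $\bar s$, and $\varepsilon=e^{-C(1+\bar s)}$;*

*(ii) $p\log p/n\to0$, and $\varepsilon<1/2$ is fixed.*

*This remains true if $\mathcal G$ is restricted to models with one factor, or with $\lceil p^\gamma\rceil$ equally strong factors.*

### 3.3. Discussion of the rates

The two bounds locate the horizon.

**Corollary 2.** *Let $p\to\infty$, $p=O(T)$ and $Z^*=\emptyset$. Fix $\mu\le1/2$, $\kappa\ge2$ and $\gamma\in(0,1)$. Over the models satisfying Assumptions 1–3 and Condition 1, a uniformly consistent estimator of $Q([n])$ exists if and only if $n=o(p\log p)$.*

In this class, order $n/\log n$ proxies on as many dates achieve any fixed accuracy. Far beyond the horizon, the constant guess $1/2$ is asymptotically minimax. The proof of Theorem 2(ii) gives two indistinguishable random zoos, one spanning a fraction $1-o(1)$ of the factor variance and the other a fraction $o(1)$.

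Theorem 1 also applies to the zoo in hand. Take $n=p$ and $Z^*=[n]$, so that $J$ is empty. The approximation power of the observed proxies is then consistently estimable whenever $p\to\infty$ and $p=o(T\log T)$, with no condition on the coefficients. This includes $p\asymp T$ without sparsity, the regime of the empirical study of Wan et al. (2024), which their theory does not cover.

## 4. Discussion

Under the assumptions above, a random sample of proxies predicts the approximation power of a zoo that is larger by any factor $o(\log p)$, and no further. In particular, these assumptions do not allow one to decide whether an indefinitely growing zoo will become sufficient.

Three points remain open. First, the horizon is sharp but the rate inside it is not: the upper bound is $e^{-c\sqrt s}$, while the lower bound for fixed $s$ is $e^{-C(1+s)}$. Second, we do not claim optimality when $T=o(p)$, and we do not treat serial dependence or a selective order of discovery. Third, the constants were chosen to keep the proofs short. They are far too conservative for a zoo of a few hundred proxies, and we make no numerical claim.

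## Appendix A. Proof of Propositions

In this appendix $m\le n\le m\log m$ and $m$ is large. Hence $1/L\le q$, $q^{-1}\le C\log^2m$ and $T_1\ge m/(8\log m)$.

### A.1. Proof of Proposition 1

We use two published inequalities.

*Covariance concentration* (Koltchinskii and Lounici, 2017, Theorem 9). Let a centered vector be sub-Gaussian in the sense of Assumption 1, with covariance $\Sigma_0\preceq I$. Let $t\ge1$ and $\delta=\max(t,\operatorname{tr}\Sigma_0)/T_0\le1$. With probability at least $1-e^{-t}$, the sample second moment of $T_0$ independent copies is within $C\sqrt\delta$ of $\Sigma_0$ in operator norm.

*Matrix Chernoff bound* (Tropp, 2012, Theorem 1.1). Consider independent positive semidefinite $d\times d$ matrices of norm at most $a$, whose expectations sum to $I$. Their sum is at least $I/2$ with probability at least $1-de^{-1/(8a)}$.

**Step 1: the pilot event.** Put $\tilde X=X\Pi^{1/2}$, $\tilde\Sigma=\Pi^{1/2}\Sigma\Pi^{1/2}$ and $Y=\binom{\Sigma^{1/2}}{X}$. With probability at least $1-C/m$, we have $|P|\le2q_0n$, $\max_j\|X_{\cdot j}\|^2\le2$, and
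$$X'X\preceq2(\Sigma+L),\qquad\tilde\Sigma\preceq2(\tilde X'\tilde X+L),\qquad YY'\preceq2(Y\Pi Y'+L).\tag{5}$$

The two scalar bounds follow from the Chernoff and Bernstein inequalities. For the first two bounds in (5), apply covariance concentration with $t=\log m$ to $(\Sigma+L)^{-1/2}x_t$ and, given $P$, to $(\tilde\Sigma+L)^{-1/2}\Pi^{1/2}x_t$. Both covariances have trace at most $2n/L=o(T_0)$, so both deviations are at most $1/2$.

For the third bound, condition on $X$, so that $\|Y_{\cdot j}\|^2\le3$. Conjugate $\sum_j\Pi_{jj}Y_{\cdot j}Y_{\cdot j}'+L$ by $(YY'+L)^{-1/2}$, and split the deterministic term into small equal pieces. The matrix Chernoff bound applies with $a=3/(q_0L)$ and $d\le2n$. Its failure probability is at most $2nm^{-3}$.

**Step 2: part (i).** Let $\Gamma=\Pi X'G^{-1}$, so that $z_t=\Gamma'x_t$. By (5),
$$\Gamma'\Sigma\Gamma\preceq2G^{-1}\tilde X(\tilde X'\tilde X+L)\tilde X'G^{-1}=2\tilde X\tilde X'G^{-1}.$$
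Thus $\operatorname{cov}(z_t)$ has norm at most $2$ and trace at most $2\|\tilde X\|_F^2/L\le8n/L$.

Next, $\operatorname{cov}(e_t)=H'H$, where $H=(I,\,-\Sigma^{1/2}\Gamma)Y$. The first factor has squared norm at most $3$, so $\|H_{\cdot j}\|^2\le9$. Also,
$$H\Pi^{1/2}=L\,\Sigma^{1/2}\Pi^{1/2}(\tilde X'\tilde X+L)^{-1}.$$
The second bound in (5) gives $\|H\Pi^{1/2}\|^2\le2L$, and the third then gives $HH'\preceq2H\Pi H'+6L\preceq10L$. Since $\Lambda\preceq I+\Pi$, we obtain $\|H\Lambda^{1/2}\|^2\le12L$. With $\operatorname{tr}\Lambda\le3n$, it follows that $\Omega=\mathbb E(w_tw_t')$ satisfies
$$\|\Omega\|\le14,\qquad\operatorname{tr}\Omega\le35n/L,\qquad\Omega_{jj}\le9/L\quad(j\in[n]\setminus P).$$

The lower right block of the third bound in (5) is $XX'\preceq2G$. Hence $DD'=G^{-1/2}(X\Lambda X'+L)G^{-1/2}\preceq3I$. Moreover, $\|D_{\cdot j}\|^2\le2/L$ for $j\in[n]\setminus P$.

Therefore $\|M\|\le(14+\sqrt3)/16\le1$, $\|g\|_F^2\le\|\Psi\|\,\mathbb E\|y_t\|^2\le1$, and $\operatorname{tr}\Psi\le3n/L\le T_1$. For $i,j\in[n]\setminus P$, we have $|M_{ij}|=|\Psi_{ij}|\le9/(16L)\le q$ and $\|M_{\cdot j}\|^2\le(14\cdot9+2)/(256L)\le q$.

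**Step 3: part (ii).** Restrict $\Omega$ and $D$ to the retained coordinates. Since $P\subset S$, we have $DD'\succeq I$. By (3) and (5), each $u=u(\beta)$ in the kernel of $D$ satisfies
$$\|u\|^2\le\beta'(2\Sigma+3L)\beta\le(5L/\mu)\,\beta'\Sigma\beta=(5L/\mu)\,u'\Omega u.\tag{6}$$
Let $(u,v)$ be an eigenvector of $16M_S$ with eigenvalue $x$, so that $\Omega u+D'v=xu$ and $Du=xv$.

If $x<0$, then $u=-(\Omega+|x|)^{-1}D'v$ and $v\ne0$. Thus
$$|x|\,\|v\|^2=v'D(\Omega+|x|)^{-1}D'v\ge\|v\|^2/(14+|x|),$$
which forces $|x|\ge1/15$.

If $0\le x\le1/14$, then $u\neq0$, and we normalize $\|u\|=1$. The identity $u'\Omega u+x\|v\|^2=x$ gives $u'\Omega u\le x$ and $\|Du\|\le x$. Write $u=u_0+u_1$ with $u_0\in\ker D$ and $u_1\perp\ker D$. Then $\|u_1\|\le x$ and $\|u_0\|\ge1/2$. By (6),
$$\sqrt x\ge\|\Omega^{1/2}u\|\ge\tfrac12\sqrt{\mu/(5L)}-\sqrt{14}\,x\ge\tfrac12\sqrt{\mu/(5L)}-\sqrt x.$$
So $x\ge\mu/(80L)$, which proves the claim about the spectrum.

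By Lagrange's conditions, column $i$ of $g_S$ contributes $\max_{Du=0}\{2\mathbb E(y_{t,i}w_t'u)-u'\Omega u\}$ to $\langle g_S,M_S^{-1}g_S\rangle$. By (3), this is the variance of $y_{t,i}$ explained by $x_{t,S}$. Summing over $i$ gives $Q(S)$. ∎

### A.2. Proof of Proposition 2

All expectations are conditional on the pilot. Let $\mathcal F_r$ be generated by the sets $Z_i$ and the complete data on $\mathcal D_i$, for $i<r$. Then $V_r$ and $\mathcal A_r$ are $\mathcal F_r$-measurable. Put $J_r=\mathcal A_{r-1}\setminus\mathcal A_r$. The matrix $I_r=\mathbb E(\Xi_r\mid\mathcal F_r)$ is the projection that deletes $J_0\cup\dots\cup J_r$.

With $\bar g=(g,0,\dots,0)$ and $\mathcal L_rV=\rho MI_rV^\to$, recursion (4) becomes
$$V_{r+1}=\rho\bar g+\mathcal L_rV_r+\mathcal N_r,\qquad\mathbb E(\mathcal N_r\mid\mathcal F_r)=0.$$
The shift commutes with left multiplication and does not increase any row norm. In particular, $\mathcal L_r$ has norm at most $\rho$ with respect to $\|\cdot\|_F$.

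For a random matrix $Y$ and a random set $\mathcal A\subset\mathcal A_{-1}$, write
$$\|Y\|_{(a)}=(\mathbb E\|Y\|_F^a)^{1/a},\qquad|Y|_{\mathcal A}=\Big(\mathbb E\sum_{j\in\mathcal A}\|Y_j\|^4\Big)^{1/4},\qquad|Y|=|Y|_{\mathcal A_{-1}}.$$
The next lemma, proved in Appendix C, says that the noise is spread over many rows.

**Lemma 1.** *If $c_0$ is small enough and $m$ is large, then for $0\le r\le R$ and $\ell\ge0$:*

*(i) $|\mathcal L_r^\ell\mathcal N_r|\le\rho^{\ell+1}\big(\sqrt2\,|V_r|_{\mathcal A_r}+\tfrac12\sqrt{\tau_0}\big)$;*

*(ii) $\|\langle H,\mathcal L_r^\ell\mathcal N_r\rangle\|_{(2)}\le2\rho^{\ell+1}q^{-1/2}2^{-R}$ for every $\mathcal F_r$-measurable $H$ with $\|H\|_F\le1$;*

*(iii) $\|\hat a_b-\langle g,I_RV_R^{(b)}\rangle\|_{(2)}\le2q^{-1/2}2^{-R}$ for $0\le b<2k$.*

**Step 1: decomposition.** Later deletions depend on earlier noise. We therefore propagate each noise term with the operator that was in force when it arose. Put
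$$\mathcal N_{i,r}=\mathcal L_i^{\,r-1-i}\mathcal N_i\quad(i<r),\qquad W_r=\sum_{i<r}\mathcal N_{i,r},\qquad U_r=V_r-W_r.$$
Then $U_0=0$ and
$$U_{r+1}=\rho\bar g+\mathcal L_rU_r+\mathcal E_r,\qquad\mathcal E_r=\sum_{i<r}(\mathcal L_r-\mathcal L_i)\mathcal N_{i,r}.\tag{7}$$

Let $\psi_\tau(x)=\min(x,x^2/\tau)$ and $\Delta_r=\|U_{r+1}-U_r\|_{(2)}$, and define
$$\Phi_r^2=\mathbb E\sum_{j\in\mathcal A_{r-1}}\psi_{\tau_r}(\|(V_r)_j\|)^2=\mathbb E\sum_{j\in J_r}\|(V_r)_j\|^2+\tau_r^{-2}|V_r|_{\mathcal A_r}^4.$$
Thus $\mathbb E|J_r|\le\Phi_r^2/\tau_r^2$ and $|V_r|_{\mathcal A_r}\le(\tau_r\Phi_r)^{1/2}$. We prove by induction that
$$\Phi_r\le2^{-r},\qquad\Delta_r\le2\rho\,2^{-r}\qquad(0\le r\le R).\tag{8}$$
Initially, $\Phi_0=0$ and $\Delta_0\le\rho$. Assume the bound on $\Phi$ up to time $r$, and the bound on $\Delta$ up to time $r-1$.

**Step 2: deleted rows carry little old noise.** The numbers $\sigma_i=(\tau_i2^{-i})^{1/2}$ increase from $\sqrt{\tau_0}$. Lemma 1(i) gives
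$$|\mathcal N_{i,r'}|\le2\rho^{r'-i}\sigma_i\qquad(i\le r,\ i<r').\tag{9}$$
For $i<v\le r$, the Cauchy–Schwarz inequality yields
$$\mathbb E\sum_{j\in J_v}\|(\mathcal N_{i,r})_j\|^2\le(\mathbb E|J_v|)^{1/2}|\mathcal N_{i,r}|^2\le\frac{2^{-v}}{\tau_v}\,4\rho^{2(r-i)}\tau_i2^{-i}\le4\rho^{2(r-i)}4^{-v}.$$
Sum over $v$, take square roots, and sum over $i$. This gives
$$\sum_{i<r}\|(I_i-I_r)\mathcal N_{i,r}\|_{(2)}\le\sum_{i<r}2\rho^{r-i}2^{-i}\le\frac{4\rho}{1-2\rho}\,2^{-r}\le\frac{2^{-r}}{15}.\tag{10}$$
Hence $\|\mathcal E_r\|_{(2)}\le\rho2^{-r}/15$, and the corresponding bound holds at all earlier times.

For $r\ge1$, (10) also gives $\|(I_{r-1}-I_r)U_r\|_{(2)}\le\Phi_r+2^{-r}/15$. By (7),
$$U_{r+1}-U_r=\mathcal L_{r-1}(U_r-U_{r-1})+(\mathcal L_r-\mathcal L_{r-1})U_r+\mathcal E_r-\mathcal E_{r-1}.$$
Therefore $\Delta_r\le\rho2^{-r}(4\rho+\tfrac{16}{15}+\tfrac1{15}+\tfrac2{15})\le2\rho2^{-r}$.

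**Step 3: the potential contracts.** For $x,y\ge0$, we have $\psi_\tau(x+y)\le4x^2/\tau+2y$, as one sees by treating $x>y$ and $x\le y$ separately. Write
$$V_{r+1}=(V_r+W_{r+1}-W_r)+(U_{r+1}-U_r).$$
By (9), the first term has $|\cdot|_{\mathcal A_r}$ norm at most $\sigma_r(1+4\rho/(1-\rho))\le1.1\sigma_r$. Minkowski's inequality gives
$$\Phi_{r+1}\le\frac{4(1.1\sigma_r)^2}{\tau_{r+1}}+2\Delta_r\le\Big(\frac5{16}+4\rho\Big)2^{-r}\le2^{-r-1}.$$
This proves (8). Since $J_0$ is empty, $\mathbb E|J|\le\sum_{r\ge1}4^{-r}\tau_r^{-2}\le\tau_0^{-2}=2^{10R}$.

**Step 4: the moments.** Let $V^*$ solve $V^*=\rho\bar g+\mathcal L_RV^*$. Its block $b$ is $\rho^{b+1}(MI_R)^bg$. If $H$ has $g$ in block $b$ and zeros elsewhere, then
$$\langle H,I_RV^*\rangle=\rho^{b+1}\langle g_S,M_S^bg_S\rangle.$$
By (7), $(\mathrm{id}-\mathcal L_R)(U_R-V^*)=\mathcal E_R-(U_{R+1}-U_R)$. Thus $\|U_R-V^*\|_{(2)}\le2^{-R}$. Moreover,
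$$\langle H,I_RW_R\rangle=\sum_{i<R}\langle I_iH,\mathcal N_{i,R}\rangle-\sum_{i<R}\langle H,(I_i-I_R)\mathcal N_{i,R}\rangle.$$
The first sum has $L^2$ norm at most $q^{-1/2}2^{-R}$ by Lemma 1(ii). The second has $L^2$ norm at most $2^{-R}$ by (10). Since $V_R=U_R+W_R$, Lemma 1(iii) completes the proof. ∎

## Appendix B. Proof of Theorems

### B.1. Proof of Theorem 1

If $s<1$ or $m$ is bounded, the claim holds by enlarging $C$. Otherwise, condition on the event of Proposition 1 and put $S=[n]\setminus J$. Take $c_0\le\alpha/20$. Proposition 2 and Markov's inequality give $|J|\le m^\alpha$ with probability at least $1-m^{-\alpha/2}$.

On the spectrum of $M_S$, the value $x(x+1/480)$ lies in $[\eta,2]$. Also, $\mathsf T_k(1+\eta)\ge\frac12(1+\sqrt{2\eta})^k\ge\frac12e^{k\sqrt\eta}$. Hence $|\varphi|\le2e^{-k\sqrt\eta}$ on that spectrum. The negative eigenvalues are at most $-1/240$, so $\langle g_S,|M_S|^{-1}g_S\rangle\le Q(S)+480\le481$. It follows that
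$$\big|Q(S)-\langle g_S,\pi(M_S)g_S\rangle\big|\le962e^{-k\sqrt\eta}\le Ce^{-c\sqrt s},\tag{11}$$
because $k\ge c\log m$ and $\eta\ge c\,m/(n\log m)$.

The norm $\sum_b|h_b|\rho^{-b}$ on polynomials $\sum_bh_bx^b$ is submultiplicative. The argument of $\mathsf T_k$ in the numerator of $\varphi$ has norm at most $4099$, and the absolute coefficients of $\mathsf T_k$ sum to at most $3^k$. Thus
$$\sum_b|\pi_b|\rho^{-b-1}\le(3\cdot4099)^k\le2^{14k}\le2^{R/2}.$$
By Proposition 2,
$$\Big\|\sum_b\pi_b\rho^{-b-1}\hat a_b-\langle g_S,\pi(M_S)g_S\rangle\Big\|_{(2)}\le Cq^{-1/2}2^{-R/2}.$$
This difference exceeds $2^{-R/4}$ with probability at most $Cq^{-1}2^{-R/2}\le Cm^{-c}$. Since $s\le\log m$, we have $2^{-R/4}\le Ce^{-c\sqrt s}$. Combine this with (11). Projection onto $[0,1]$ does not increase the error, and the splitting fails with probability at most $e^{-m/6}$. ∎

### B.2. Proof of Corollary 1

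Setting the rows of $\Theta$ in $J$ to zero shows that
$$0\le Q([n])-Q([n]\setminus J)\le\mathbb E\Big\|\sum_{j\in J}x_{t,j}\Theta_j\Big\|^2\le\Big(\sum_{j\in J}\|\Theta_j\|\Big)^2\le m^{-\gamma/2}.$$
The last term is at most $Ce^{-c\sqrt s}$. ∎

### B.3. Proof of Theorem 2

In this proof and in Lemma 2, $q=2p/n$, which tends to zero. For a finitely supported signed measure $\nu$ on the nonnegative integers, define its thinning by $\nu^{(q)}=\sum_x\nu(x)\operatorname{Bin}(x,q)$.

**Lemma 2.** *Let $a,h,\ell$ be positive integers with $h\ge8a$ and $qh\ell\le1/24$. There is a signed measure $\nu$ on $\{0,\dots,h\ell^2\}$ that annihilates all polynomials of degree at most $\ell$ and satisfies*
$$\nu(0)=1,\qquad\|\nu-(\delta_0-\delta_a)\|_1\le8a/h,\qquad\|\nu^{(q)}\|_1\le4^{-\ell}.$$

**Step 1: the models.** Let $K=\lceil p^\gamma\rceil$, and let $f_t$ be standard normal in $\mathbb R^K$. Take $y_t=f_t/\sqrt K$, or take $y_t=K^{-1/2}\sum_if_{t,i}$ and regard this sum as a single factor. For each $i$, let $d_i$ proxies have the form $(f_{t,i}+\zeta_{t,j})/\sqrt2$. Let every other proxy be $\zeta_{t,j}$, where the $\zeta_{t,j}$ are independent standard normal variables. Assign the labels in $[n]$ at random.

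The proxies have unit variance, and $\Sigma\succeq I/2$. A proxy in group $i$ has $\|\Theta_j\|^2=2/(K(d_i+1)^2)\le p^{-\gamma}$, and the other coefficients vanish. So these models belong to $\mathcal G$. In both versions,
$$Q([n])=\frac1K\sum_{i=1}^K\frac{d_i}{d_i+1}.\tag{12}$$

**Step 2: the priors.** In case (i), take
$$a=1,\quad h=8,\quad\ell=\min\{\lfloor1/(192q)\rfloor,\lceil\log p\rceil\},\quad r=2\lceil\log p/(2\ell)\rceil\le C(1+\bar s).$$
In case (ii), take
$$\ell=\lceil\log p\rceil,\quad h=\lfloor1/(24q\ell)\rfloor\to\infty,\quad a=\lfloor\sqrt h\rfloor,\quad r=1.$$
Lemma 2 applies for large $p$. Let $\omega$ be the $r$-fold convolution of $\nu$. It annihilates constants and linear functions, and $\omega(0)=1$. Its positive and negative parts therefore have a common mass in $[1,3^r/2]$.

Normalize these parts to probability measures $\omega_+$ and $\omega_-$. They have the same mean and are supported on $[0,\bar d]$, where $\bar d=rh\ell^2\le q^{-1}\log p$. Thinning commutes with convolution, so
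$$\|\omega_+^{(q)}-\omega_-^{(q)}\|_1\le4^{-\ell r}\le1/p.\tag{13}$$
Draw $d_1,\dots,d_K$ independently from $\omega_+$ or from $\omega_-$. The groups fit in $[n]$, since $K\bar d\le n/2$ for large $p$.

**Step 3: the data are indistinguishable.** Suppose that each proxy is sampled independently with probability $q$. With probability tending to one there are at least $p$ sampled proxies, and a uniform $p$-subset can then be extracted.

Reveal the group of each sampled proxy. This determines the law of the observations for every $T$. Since labels are random, the counts in the $K$ groups and the count of noise proxies are sufficient for distinguishing the two priors. Given the $d_i$, these counts are independent, with laws $\operatorname{Bin}(d_i,q)$ and $\operatorname{Bin}(n-\sum_id_i,q)$.

For $j\ge n/2$, unimodality of the binomial law gives
$$d_{TV}\big(\operatorname{Bin}(j,q),\operatorname{Bin}(j+1,q)\big)=q\max_i\mathbb P(\operatorname{Bin}(j,q)=i)\le Cq/\sqrt p.$$
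Replace the noise count by an independent $\operatorname{Bin}(n-\lfloor K\mathbb Ed_1\rfloor,q)$ variable, whose law is the same under both priors. This changes each joint law in total variation by at most
$$Cqp^{-1/2}(1+\sqrt K\,\bar d)\le C\sqrt{K/p}\,\log p\to0.$$
By (13), the two resulting laws differ by at most $K/p\to0$.

**Step 4: the targets are separated.** Under either prior, (12) has variance at most $1/K$. In case (ii), $\|\omega_+-\delta_0\|_1$ and $\|\omega_--\delta_a\|_1$ tend to zero, while $a\to\infty$. So $Q([n])$ tends in probability to $0$ under one prior and to $1$ under the other.

In case (i), $\sum_x\nu(x)z^x\ge1-2z$ on $[0,1]$. Since $r$ is even,
$$\sum_x\frac{\omega(x)}{x+1}=\int_0^1\Big(\sum_x\nu(x)z^x\Big)^rdz\ge\tfrac14\,2^{-r}.$$
The two prior means of $Q([n])$ thus differ by at least $6^{-r}/2$.

In both cases, with $C$ large in the definition of $\varepsilon$ in (i), the means eventually differ by more than $2\varepsilon$ plus a positive constant. An estimator accurate to within $\varepsilon$ would therefore identify the prior, up to an event of vanishing probability. By Step 3, every test has average error probability at least $1/2-o(1)$. ∎

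### B.4. Proof of Corollary 2

If $p=O(T)$ and $n=o(p\log p)$, then $s\to\infty$, and Corollary 1 applies. Otherwise $p\log p/n$ is bounded along a subsequence. Since $m\le p$, the class contains $\mathcal G$, and Theorem 2(i) applies. ∎

## Appendix C. Proof of Lemmas

### C.1. Proof of Lemma 1

For independent centered random vectors $\zeta_i$, expanding the fourth power gives
$$\mathbb E\Big\|\sum_i\zeta_i\Big\|^4\le3\Big(\sum_i\mathbb E\|\zeta_i\|^2\Big)^2+\sum_i\mathbb E\|\zeta_i\|^4.\tag{14}$$

Let $\mathbb E_*$ denote expectation given $\mathcal F_r$ and $Z_r$, and put $\xi_t'=(y_t',0,\dots,0)+\chi_t'\Xi_rV_r^\to$. Then $\mathcal N_r=\rho(\mathcal N^{\rm p}+\mathcal N^{\rm d})$, where
$$\mathcal N^{\rm p}=M(\Xi_r-I_r)V_r^\to,\qquad\mathcal N^{\rm d}=\frac1{T_1}\sum_{t\in\mathcal D_r}(\chi_t\xi_t'-\mathbb E_*\chi_t\xi_t').$$
Given $\mathcal F_r$, the diagonal entries of $\Xi_r-I_r$ vanish outside $\mathcal A_r$. On $\mathcal A_r$ they are independent and centered, with second moments at most $q^{-1}$ and fourth moments at most $q^{-3}$. The rows of $V_r$ in $\mathcal A_r$ have norm at most $\tau_R=2^{-R}$, and $\tau_R^2\le q$ for large $m$.

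**Step 1: growth of the state.** Let $B$ be $M$ or $\Psi^{1/2}$. Then $\|B\|\le1$, and $\|B_{\cdot j}\|^2\le q$ on $\mathcal A_{-1}$. By (14),
$$\mathbb E\big(\|B(\Xi_r-I_r)V_r\|_F^4\mid\mathcal F_r\big)\le3\|V_r\|_F^4+q^{-1}\tau_R^2\|V_r\|_F^2.$$
Hence
$$\|B\Xi_rV_r\|_{(4)}\le3(1+\|V_r\|_{(4)}).\tag{15}$$

Since $\chi_t$ is linear in $x_t$, Assumption 1 and Minkowski's inequality give, for every matrix $B$ that is fixed under $\mathbb E_*$,
$$(\mathbb E_*\|B\chi_t\|^8)^{1/8}\le C\|B\Psi^{1/2}\|_F.\tag{16}$$
In particular, $(\mathbb E_*\|\xi_t\|^8)^{1/8}\le C\vartheta_r$, where $\vartheta_r=1+\|\Psi^{1/2}\Xi_rV_r\|_F$. By (14) and the Cauchy–Schwarz inequality,
$$(\mathbb E_*\|B\mathcal N^{\rm d}\|_F^4)^{1/4}\le CT_1^{-1/2}\|B\Psi^{1/2}\|_F\,\vartheta_r.\tag{17}$$

Take $B=I$ in (17), and use $\operatorname{tr}\Psi\le T_1$ together with (15). This gives $1+\|V_{r+1}\|_{(4)}\le C_1(1+\|V_r\|_{(4)})$, where $C_1\ge1$ depends only on $\kappa$. Thus $\|\vartheta_r\|_{(4)}\le4C_1^R$.

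Choose $c_0$ so that $(6C_1)^R\le m^{1/5}$. Since $n^{1/4}T_1^{-1/2}\le Cm^{-1/4}\log m$ and $\sqrt{\tau_0}\ge6^{-R}$, for any fixed $C$ and large $m$ we have
$$Cn^{1/4}T_1^{-1/2}\|\vartheta_r\|_{(4)}\le\tfrac12\sqrt{\tau_0}\le2^{-R}.\tag{18}$$

**Step 2: part (i).** The matrix $B=(MI_r)^\ell M$ is symmetric and $\mathcal F_r$-measurable. For $i,j\in\mathcal A_{-1}$, it satisfies $\|B_{\cdot j}\|^2\le q$ and $|B_{ij}|\le q$. The latter bound is Proposition 1(i) when $\ell=0$, and follows from $|B_{ij}|\le\|M_{\cdot i}\|\,\|M_{\cdot j}\|$ when $\ell\ge1$.

The numbers $\beta_{ji}=B_{ji}^2/q$ therefore have row and column sums at most one on $\mathcal A_{-1}$, and $q^{-3}B_{ji}^4\le\beta_{ji}$. By (14) and Jensen's inequality,
$$\mathbb E\big(\|(B(\Xi_r-I_r)V_r)_j\|^4\mid\mathcal F_r\big)\le4\sum_{i\in\mathcal A_r}\beta_{ji}\|(V_r)_i\|^4.$$
Summing over $j$ gives $|\mathcal L_r^\ell\mathcal N^{\rm p}|\le\sqrt2\,\rho^\ell|V_r|_{\mathcal A_r}$.

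Next apply (17) to each of the at most $n$ rows of $(MI_r)^\ell$ indexed by $\mathcal A_{-1}$. Each row has norm at most one, so (18) gives $|\mathcal L_r^\ell\mathcal N^{\rm d}|\le\frac12\rho^\ell\sqrt{\tau_0}$. This proves (i).

**Step 3: parts (ii) and (iii).** Taking adjoints, we can write
$$\langle H,\mathcal L_r^\ell\mathcal N_r\rangle=\rho^{\ell+1}\langle\tilde H,\mathcal N^{\rm p}+\mathcal N^{\rm d}\rangle,$$
where $\tilde H$ is $\mathcal F_r$-measurable and $\|\tilde H\|_F\le1$. The term with $\mathcal N^{\rm p}$ has conditional variance at most $q^{-1}\tau_R^2\|M\tilde H\|_F^2\le q^{-1}4^{-R}$. The term with $\mathcal N^{\rm d}$ is a centered average of the variables $\chi_t'\tilde H\xi_t$. By (16) and (18), its $L^2$ norm is at most $CT_1^{-1/2}\|\vartheta_r\|_{(4)}\le2^{-R}$. This proves (ii).

The difference in (iii) equals
$$\langle g,(\Xi_R-I_R)V_R^{(b)}\rangle+\langle\hat g_R-g,\Xi_RV_R^{(b)}\rangle.$$
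The first term has conditional variance at most $q^{-1}\tau_R^2$. The second is a centered average of the variables $\chi_t'\Xi_RV_R^{(b)}y_t$, and its $L^2$ norm is at most $2^{-R}$ by (16) and (18). ∎

### C.2. Proof of Lemma 2

Take the $\ell+2$ nodes $0,a,h,4h,\dots,\ell^2h$. Give node $x$ a weight proportional to $\prod_{x'\ne x}(x-x')^{-1}$, scaled so that $\nu(0)=1$. This is a divided difference of order $\ell+1$, so it annihilates polynomials of degree at most $\ell$.

Using $\prod_{1\le j\le\ell,\,j\ne i}|i^2-j^2|=(\ell-i)!\,(\ell+i)!/(2i^2)$, we find
$$|\nu(hi^2)|=\frac{2a}{hi^2-a}\cdot\frac{(\ell!)^2}{(\ell-i)!\,(\ell+i)!}\le\frac{16a}{7hi^2}.$$
These weights sum to at most $4a/h$. The total mass of $\nu$ is zero, so $|\nu(a)+1|\le4a/h$. Hence $\|\nu-(\delta_0-\delta_a)\|_1\le8a/h$ and $\|\nu\|_1\le3$.

The generating function of $\nu^{(q)}$ is
$$\sum_x\nu(x)(1+q(z-1))^x=\sum_{j>\ell}q^j(z-1)^j\sum_x\nu(x)\binom xj.$$
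The absolute coefficients of $(z-1)^j$ sum to $2^j$. For $j>\ell$ and $x\le h\ell^2$, we have $\binom xj\le(eh\ell)^j$. Therefore
$$\|\nu^{(q)}\|_1\le3\sum_{j>\ell}(2eqh\ell)^j\le3\sum_{j>\ell}4^{-j}=4^{-\ell}.\qquad∎$$
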